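\documentclass{iopart}
\usepackage{amssymb}

\begin{document}

\newcommand{\be}{\begin{eqnarray}}
\newcommand{\ee}{\end{eqnarray}}
\newcommand{\str}{\,\mathrm{str}\,}
\newcommand{\trc}{\,\mathrm{tr}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Av}{\mathsf{E}\,}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}

\title[A one-loop derivation of perturbative multifractality exponents]
{A one-loop derivation of the perturbative multifractality exponents of the
power-law and ultrametric $\sigma$-models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short derivation of the results of Rushkin, Ossipov and Fyodorov
on the perturbation series for wave-function moments in the critical
power-law and ultrametric $\sigma$-models. The second order terms in the
orthogonal and unitary classes, and the non-parabolic third order term in the
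unitary class, all follow from one Gaussian integration in horospherical
coordinates. The non-parabolic coefficients, previously estimated
numerically, are $\pi^2/24$ and $\frac{25}{24}\log^2 2$.
\end{abstract}

\maketitle

\section{Introduction}

At an Anderson transition the averaged moments of a wave-function on $L$ sites
scale as $I_q=\sum_x\overline{|\psi_x|^{2q}}\propto L^{1-q-\Delta_q}$, and the
anomalous dimensions $\Delta_q$ measure its multifractality \cite{EM}. Two
critical systems in which they can be expanded in a small coupling $t$ are the
$\sigma$-models of power-law banded random matrices (PLBRM) \cite{MFDQS} and
of ultrametric random matrices \cite{FOR}.

Rushkin, Ossipov and Fyodorov \cite{ROF} found that the two expansions agree
in the leading order and differ beyond it. In the orthogonal ($\beta=1$) and
unitary ($\beta=2$) classes,
\be\label{Delta}
\Delta_q=q(1-q)(t-\nu t^2)+O(t^3),\qquad\beta=1,\nonumber\\
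\Delta_q=q(1-q)\Bigl(\frac t2+O(t^3)\Bigr)+\gamma\,t^3q^2(1-q)^2+O(t^4),
\qquad\beta=2,
\ee
where the $O(t^3)$ term in the second line is independent of $q$, while $\nu$
and $\gamma$ depend on the model. Their calculation of $\nu$ uses supermatrix
vertices with up to six fields, a zero-mode Jacobian and asymptotics of
digamma and $q$-digamma functions. For $\gamma$ they go one order further and
fit the resulting sums numerically. The vanishing of the second order for
$\beta=2$ has also been obtained by the renormalization group \cite{CL}.

Is a multi-loop calculation needed for these results? Here we derive them from
a scalar field theory taken to one loop. As in \cite{ROF}, the statements
concern the coefficients of the $\sigma$-model perturbation series, formed at
fixed $L$. Write
\be
F=\log\bigl(L^{q-1}I_q/c_q\bigr)=tF_1+t^2F_2+t^3F_3+\ldots,
\ee
with $c_q=(2q-1)!!$ for $\beta=1$ and $c_q=q!$ for $\beta=2$. For the two
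kernels of \cite{ROF}, recalled in (\ref{plbrm}) and (\ref{ultra}), we prove
that as $L\to\infty$ at fixed $q$
\be
\fl\qquad F_1=\frac{q(q-1)}{\beta}\log L+O(1),\qquad
F_2=-(2-\beta)\,\nu\,q(q-1)\log L+O(1),\label{main12}\\
\fl\qquad F_3=-\gamma\,q^2(q-1)^2\log L+B(L)\,q(q-1)+O(1),
\qquad\beta=2,\label{main3}
\ee
where $B(L)$ is independent of $q$ and
\be\label{values}
\fl\qquad \nu_{\rm plbrm}=1,\quad \nu_{\rm ultra}=\frac{13}{6}\log2,\qquad
\gamma_{\rm plbrm}=\frac{\pi^2}{24},\quad
\gamma_{\rm ultra}=\frac{25}{24}\log^22.
\ee
This is the precise meaning of (\ref{Delta}). The coefficient $B(L)$ is not
evaluated, here or in \cite{ROF}.

The ingredients of the method are known. Pinning the field at the observation
point, and expanding around a single non-compact direction, is due to Fal'ko
and Efetov \cite{FE}, who built on the saddle-point method of \cite{MK}. We
quote their zero-mode integral, which involves neither the kernel nor the
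coupling. Horospherical coordinates were used in \cite{SZ,DSZ} to reduce
hyperbolic $\sigma$-models to a scalar field with a determinant, and in
\cite{GLMZ} to explain the symmetry $\Delta_q=\Delta_{1-q}$, which we do not
assume. That the highest powers of $q$ are semiclassical is an idea familiar
from large-charge expansions \cite{BCMR}.

\section{Scalar perturbation theory for the non-local $\sigma$-model}

Let $U$ be a real symmetric $L\times L$ matrix whose null space consists of
the constants, and which is invariant under a transitive group of permutations
of the sites. Put $J_{xy}=-U_{xy}$ and $\nabla f=f_x-f_y$. A sum written
$\sum J\cdots$ runs over unordered pairs $x\ne y$, so that
$f\cdot Uh=\sum J\,\nabla f\,\nabla h$. At zero level broadening the action
is\footnote{This is the normalization of $t$ in the contraction rules and the
results of \cite{ROF}. The prefactor printed in eq.~(4) there is half of
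ours.}
\be\label{action}
S=\frac1{2\tau}\sum J\str(Q_xQ_y),\qquad \tau=\frac{2t}{\beta}.
\ee
Here $Q=T\Lambda T^{-1}$, with $\Lambda=\diag(\mathbf 1,-\mathbf 1)$ and
$T^\dagger\Lambda T=\Lambda$ \cite{Efetov}. For $\beta=2$ these matrices act
on a complex superspace of dimension $2|2$. For $\beta=1$ they act on a real
one of dimension $4|4$, and $\dagger$ is the orthosymplectic transposition.
Integrals are understood as series generated by Wick's theorem, so the choice
of contour that makes the fermionic sector compact plays no role.

Let $\langle\cdots\rangle$ be the average with weight $e^{-S}$ and the
constraint $Q_0=\Lambda$ at one site $0$. Let $v=(e_++e_-)/\sqrt2$, where
$e_\pm$ are bosonic unit vectors with $\Lambda e_\pm=\pm e_\pm$, and define
$e^{u_x}=v^\dagger Q_x\Lambda v$. As the level broadening tends to zero, the
integral over global rotations gives, for integer $q\ge2$,
\be\label{zero}
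\fl\qquad I_q=\frac{c_q}{\Gamma(q-1)}\int_0^\infty d\rho\,\rho^{q-2}
\Bigl\langle e^{-\rho\sum_xe^{u_x}}\Bigr\rangle
=\frac{c_q}{L^{q-1}}\langle Z^{1-q}\rangle,\qquad Z=\frac1L\sum_xe^{u_x}.
\ee
The first equality is the quoted result (eqs.~(24)--(27) and (34)--(37) in the
preprint of \cite{FE}, up to a rescaling of $\rho$). It uses only the
invariance of $S$. Thus $F=\log\langle Z^p\rangle$ with $p=1-q$.

We also need the usual normalization of the mean density of states,
\be\label{ward}
\langle e^{u_x}\rangle=1.
\ee
To see it, write $Q_x\Lambda$ as the exponential of a matrix anticommuting
with $\Lambda$. Its off-diagonal blocks are odd in that matrix and average to
zero. Every diagram correcting a diagonal block contains a closed index loop
of the other block, which gives $\str\mathbf 1=0$. Hence
$\langle Q_x\Lambda\rangle=1$.

\medskip\noindent{\it The propagator.}
Let $\Av$ denote the average over independent uniformly distributed sites
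$z,z_1,z_2,\ldots$ Let $\Pi$ be the inverse of $U$ on functions of zero mean,
extended by zero on constants, and put
\be
\Pi_2=\Av\Pi_{0z}^2,\qquad g_{xy}=\Pi_{00}-\Pi_{xy},\qquad g_x=g_{0x}.
\ee
Since $u_0=0$, the propagator is the inverse of $U$ with row and column $0$
removed. It equals $G_{xy}=g_x+g_y-g_{xy}$. From the definitions,
\be\label{ids}
\fl\qquad G_{xx}=2g_x,\quad \Av G_{xz}=g_x,\quad
(Ug)_x=\frac1L-\delta_{x0},\quad \sum J\,\nabla f\,\nabla g=\Av f_z-f_0.
\ee

\medskip\noindent{\it The weight of $u$.}
Set $\cQ=Q\Lambda=TT^\dagger$, so that
$\str(Q_xQ_y)=\str(\cQ_x\cQ_y^{-1})$. Take $v$ as the first basis vector and
$\Lambda v$ as the last, and let $\Lambda'$ be the restriction of $\Lambda$ to
their orthogonal complement. Horospherical coordinates are given by the Gauss
decomposition $\cQ=\cN\cA\cN^\dagger$, where
\be
\cA=\diag(e^u,\mu,e^{-u}),\qquad
\cN=\exp\left(\begin{array}{ccc}0&0&0\\ \xi&0&0\\
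is&-\xi^\dagger\Lambda'&0\end{array}\right).
\ee
Here $\mu$ is a smaller matrix of the same type as $\cQ$, and the real
variable $s$ is present only for $\beta=2$. The vector $\xi$ has $2|4$ real
components for $\beta=1$ and $0|4$ for $\beta=2$, so in a Gaussian integral it
counts as $-2\beta$ real variables. With $\cN=\cN_y^{-1}\cN_x$ we have
$\str(Q_xQ_y)=\str(\cN\cA_x\cN^\dagger\cA_y^{-1})$, and each of the six
non-zero blocks of $\cN$ contributes one term:
\be
\fl\quad\str(Q_xQ_y)=2\cosh\nabla u+\str(\mu_x\mu_y^{-1})
+(e^{u_x}+e^{u_y})\nabla\xi^\dagger\nabla\xi+e^{u_x+u_y}(\nabla s)^2+\ldots
\ee
The omitted terms are at least cubic in $\xi$, $s$ and $\mu-1$, and
$\str(\mu_x\mu_y^{-1})$ is $-2$ plus terms at least quadratic in $\mu-1$.

Replace $\xi$ and $s$ by $w=e^{u/2}\xi$ and $w=e^us$, and label these two
cases by $\alpha=\frac12$ and $\alpha=1$. The symmetry
$T=\diag(e^{c/2},1,e^{-c/2})$ shifts $u$ by $c$ and fixes $w$ and $\mu$.
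Therefore the density of the invariant measure in these variables is
independent of $u$. The Gaussian integration at fixed $u$ now leaves the
weight
\be
\exp\Bigl[-\frac1\tau\sum J(\cosh\nabla u-1)+V(u)+O(\tau)\Bigr]
\prod_{x\ne0}du_x,\label{weight}\\
V=\beta\log\det H_{1/2}-\frac{\beta-1}{2}\log\det H_1.\label{V}
\ee
Here $H_\alpha$ is the following quadratic form on functions with $w_0=0$, in
which $\theta=\nabla u$:
\be\label{H}
\fl H_\alpha(w)=\sum J\Bigl[(1-\alpha+\alpha e^{-\theta})w_x^2
+(1-\alpha+\alpha e^{\theta})w_y^2
-2\cosh\bigl((1-\alpha)\theta\bigr)w_xw_y\Bigr]\nonumber\\
\fl\qquad=\sum J\Bigl[(\nabla w)^2
-\alpha\Bigl(\theta+\frac{\theta^3}{6}\Bigr)\nabla(w^2)
+\theta^2\Bigl(\frac\alpha2(\nabla w)^2+\alpha^2w_xw_y\Bigr)
+O(\theta^4)\Bigr].
\ee
The second line holds for both values of $\alpha$. Its part linear in $u$ is
the diagonal matrix $-\alpha\,\diag(Uu)$. By (\ref{V}), $V$ is obtained from
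the expansion of $\trc\log H_\alpha$ by the substitution
\be\label{rule}
\alpha\to\frac12,\qquad\alpha^2\to\frac{2-\beta}{4},\qquad
\alpha^3\to\frac{4-3\beta}{8}.
\ee
Writing $V_j$ for the part of degree $j$ in $u$, we read off
\be
V_1=-g\cdot Uu,\qquad
V_2=\frac12\sum Jg_{xy}(\nabla u)^2+\frac{2-\beta}{4}\,R(u),\label{V12}\\
R(u)=\sum JG_{xy}(\nabla u)^2-\frac12\sum_{x,y}G_{xy}^2(Uu)_x(Uu)_y.
\ee

\medskip\noindent{\it The moments.}
Since $Z=1+O(u)$, each order of $\langle Z^p\rangle$ is a polynomial in $p$.
It is therefore enough to take $p$ a positive integer. Then
\be\label{F}
\fl\qquad F=\log\Av e^{W(h)},\qquad h=\sum_{i=1}^p\delta_{z_i},\qquad
W(h)=\log\langle e^{h\cdot u}\rangle=\sum_{j\ge1}\tau^jW_j(h).
\ee
In the theory (\ref{weight}) a connected diagram with $j$ sources and $l$
loops is of order $\tau^{j+l-1}$. Here a vertex of $V$ counts as one loop, and
a vertex of the $O(\tau)$ remainder as at least two. Put $\phi=Gh$. Because
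$\cosh$ has only even vertices,
\be\label{W12}
W_1=\frac12h\cdot Gh-g\cdot h,\qquad
W_2=\frac{2-\beta}{4}\,R(\phi)+(\mbox{linear in }h).
\ee
Indeed, the only two-source diagrams of order $\tau^2$ are $V_2(\phi)$ and the
tadpole of the quartic vertex. The latter equals
$-\frac12\sum Jg_{xy}(\nabla\phi)^2$ and cancels the first term of $V_2$.

The linear term need not be calculated. By (\ref{ward}), $W(\delta_z)=0$, so
on $h=\sum_i\delta_{z_i}$ only the cross terms $i\ne j$ of the quadratic forms
in (\ref{W12}) survive. In particular, $W_2=0$ for $\beta=2$. In general,
\be
\Av W_2=\frac{2-\beta}{4}\,p(p-1)R(g),\\
W_1=\sum_{i<j}G_{z_iz_j}=\frac{p(p-1)}{2}\Pi_{00}
+\sum_{i<j}\Pi_{z_iz_j}-(p-1)\sum_i\Pi_{0z_i}.\label{W1}
\ee
The random terms in (\ref{W1}) are centred and uncorrelated, since $\Pi$
annihilates constants. Hence $W_1$ has variance $\frac12p(p-1)(2p-1)\Pi_2$.
For the same reason $\Av G_{z_1z_2}^2=\Pi_{00}^2+3\Pi_2$, while (\ref{ids})
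with $f=g^2$ gives
\be\label{g2}
\sum J(g_x+g_y)(\nabla g)^2=\Pi_{00}^2+\Pi_2.
\ee
It follows that $R(g)=-N-\Pi_2$, where
\be\label{N}
N=\sum J(\nabla g)^2\Bigl(g_{xy}-\frac{g_x+g_y}{2}\Bigr).
\ee
The first two cumulants in (\ref{F}) now give, for every kernel $U$ as above,
\be\label{second}
\fl\qquad F=q(q-1)\Bigl\{\frac t\beta\Pi_{00}
-\frac{t^2}{\beta^2}\Bigl[(2-\beta)N+(2q+1-\beta)\Pi_2\Bigr]\Bigr\}+O(t^3).
\ee
Thus in the unitary class the exponent has no second order correction whenever
$\Pi_2$ is bounded.\footnote{For $\beta=2$, (\ref{second}) coincides with
eq.~(11) of \cite{ROF}. For $\beta=1$ it differs from eq.~(12) there by
$2t^2q(q-1)\Pi_2$, which is bounded in both models and does not affect the
exponents.}

\section{The power-law ensemble}

Here the sites form a circle of length $L=2n+1$, and the $\sigma$-model of
\cite{ROF} is defined by
\be\label{plbrm}
\fl\qquad U_{x,x+r}=\frac4{L^2}\sum_{k=1}^nk\cos k\varphi_r,\qquad
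\Pi_{x,x+r}=\sum_{k=1}^n\frac{\cos k\varphi_r}{k},\qquad
\varphi_r=\frac{2\pi r}{L}.
\ee
Clearly $\Pi_{00}=\log L+O(1)$ and $\Pi_2=\frac12\sum_{k\le n}k^{-2}=O(1)$.
With $J_r=J_{0r}$, the eigenvalues of $U$ are
$\lambda_k=\sum_rJ_r(1-\cos k\varphi_r)$. They are $L$-periodic in $k$ and
equal $2|k|/L$ for $|k|\le n$.

The sum $\sum Jg_{xy}(\nabla g)^2$ is the quadratic form of the Laplacian with
weights $J_rg_r$, evaluated on $g$. Since
$g_r=\sum_{l\le n}(1-\cos l\varphi_r)/l$, this Laplacian has eigenvalues
$\sum_{l\le n}(\lambda_k+\lambda_l-\frac12\lambda_{k+l}
-\frac12\lambda_{k-l})/l$. By Parseval's identity,
\be
\sum Jg_{xy}(\nabla g)^2
=\sum_{k,l=1}^n\frac{\min(k,l)+\max(k+l-L/2,\,0)}{k^2l}.
\ee
The second term in the numerator is at most $kl/n$ and is non-zero for $k$
values of $l$, so it contributes at most $1$. The first contributes
\be
\sum_{k\le n}\frac1k+\sum_{k<l\le n}\frac1{kl}
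=\Pi_{00}+\frac12\Pi_{00}^2-\Pi_2.
\ee
Subtracting half of (\ref{g2}) gives $N=\log L+O(1)$. This proves
(\ref{main12}) with $\nu=1$.

\section{The ultrametric ensemble}

Now the sites are the $L=2^n$ leaves of a binary tree. Two sites are at
distance $d$ if the smallest block containing both has $2^d$ sites. The
variance matrix $A$ has entries $4^{1-d}$ for $d\ge1$ and a fixed
$\omega\ge0$ on the diagonal. Its row sum is $a_*=\omega+2-2^{1-n}$. Absorbing
into $U$ the rescaling of $t$ made in \cite{ROF}, we have\footnote{We take
$\omega\ne1$, so that $A$ is invertible. The sums (\ref{shell}) have limits as
$\omega\to1$ with the same asymptotics. The only singular weight,
$J(1)=O(1/b_1)$, enters them multiplied by $(2b_1)^j$.}
\be\label{ultra}
U=\frac{(\omega+2)^2}{6\ell}\bigl(A^{-1}-a_*^{-1}\bigr),\qquad\ell=\log2.
\ee
For $1\le j\le n$, let $P_j$ be the average over blocks of size $2^{j-1}$
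minus the average over blocks of size $2^j$. This projector has entries
$2^{-j}$ for $d<j$, $-2^{-j}$ for $d=j$, and $0$ for $d>j$. On its range $A$
equals $a_j=\omega+2-6\cdot2^{-j}$. Therefore $\Pi=\sum_j2^jb_jP_j$, where
\be
\fl\qquad b_j=\frac{\ell\,a_ja_*}{(\omega+2)^2(1-2^{j-n}/3)}
=\ell+O(\epsilon_j),\qquad\epsilon_j=2^{-j}+2^{j-n}.
\ee
Hence $\Pi_{00}=\sum_jb_j=\log L+O(1)$, and at distance $d\ge1$
\be
\fl\qquad g(d)=b_d+\sum_{j\le d}b_j,\qquad
J(d)=\frac{4^{-d}}{b_d}-\sum_{j>d}\frac{4^{-j}}{b_j}
=\frac{2}{3\ell}\,4^{-d}\bigl(1+O(\epsilon_d)\bigr).
\ee
The sites at distance $d$ from $0$ form a fraction at most $2^{d-n}$ of all
sites, and $\Pi_{0z}=O(n-d+1)$ on them. So every moment of $|\Pi_{0z}|$ is
bounded.

A pair has $\nabla g\ne0$ only if its sites are at different distances from
$0$. Let $x$ be at distance $d$ and $y$ at distance $d-m$, with $1\le m\le d$.
Their mutual distance is $d$, and for $m<d$ there are $2^{2d-m-2}$ such pairs.
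With $\delta=2^{m-d}+2^{d-n}$, these pairs satisfy
\be\label{pairs}
\nabla g=m\ell+O(\delta),\qquad
\mbox{total weight }J=\frac{2^{-m}}{6\ell}\bigl(1+O(\delta)\bigr).
\ee
Both estimates also hold for $m=d$, where $\delta\ge1$. Since
$\sum_{m\le d\le n}m^j2^{-m}\delta=O(1)$, we obtain
\be\label{shell}
\sum J(\nabla g)^j=\frac{\ell^{\,j-2}}{6}
\Bigl(\sum_{m\ge1}\frac{m^j}{2^m}\Bigr)\log L+O(1),\qquad j=2,3,4,
\ee
with $x$ always the farther site. The three series equal $6$, $26$ and $150$.
Finally $g_{xy}=g_x$ for these pairs, so (\ref{N}) becomes
$N=\frac12\sum J(\nabla g)^3$. This proves (\ref{main12}) with
$\nu=\frac{13}{6}\log2$.

\section{The non-parabolic term in the unitary class}

Let $\beta=2$, so that $\tau=t$. We first show that
\be\label{third}
\fl\qquad F_3=-\frac{M}{24}\,q^2(q-1)^2+B(L)\,q(q-1)+O(1),\qquad
M=\sum J(\nabla g)^4,
\ee
for every sequence of kernels satisfying
\be\label{cond}
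\Av|\Pi_{0z}|^3=O(1),\qquad
\sum|J|(\nabla g)^2(\sigma_x^2+\sigma_y^2)=O(1).
\ee
Here $\sigma_x^2=\Av(\Pi_{xz}-\Pi_{0z})^2$ is the variance of $G_{xz}$. We
then check (\ref{cond}) and evaluate $M$ in the two models.

Since $W_2=0$, eq.~(\ref{F}) shows that $F_3$ is $\Av W_3$ plus one sixth of
the third cumulant of $W_1$. By (\ref{W1}) and (\ref{cond}) this cumulant is
bounded at each positive integer $p$. It is a polynomial in $p$ of bounded
degree, so its coefficients are bounded too.

The polynomial $\Av W_3$ vanishes at $p=0$, and at $p=1$ by (\ref{ward}). It
has degree at most four, so its two highest coefficients determine it up to a
multiple of $p(p-1)$. These come from diagrams with four sources and no loop,
or three sources and one loop:
\be\label{W3}
\fl\qquad W_3=-\frac1{24}\sum J(\nabla\phi)^4
+\frac16\sum J(\nabla\phi)^3\nabla g+V_3(\phi)
+(\mbox{degree}\le2\mbox{ in }h).
\ee
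The second term is the quartic vertex with one leg attached to $V_1$. The
field $\phi=\sum_iG_{\cdot z_i}$ is a sum of $p$ independent terms of mean
$g$. Consequently $\Av(\nabla\phi)^4$ begins with
$p^4(\nabla g)^4+6p^3(\nabla g)^2\,\mathrm{Var}(G_{xz}-G_{yz})$, and this
variance is at most $2(\sigma_x^2+\sigma_y^2)$. By (\ref{cond}),
\be\label{EW3}
\fl\qquad\Av W_3=-\frac M{24}\,p^4+\Bigl(\frac M6+V_3(g)+O(1)\Bigr)p^3
+(\mbox{degree}\le2\mbox{ in }p).
\ee

We thus need $V_3$ only at $u=g$. Let $H^{(j)}$ be the part of (\ref{H}) of
degree $j$ in $u$. At $u=g$ the matrix $H^{(1)}$ is the scalar $-\alpha/L$, by
(\ref{ids}). The cubic part of $\trc\log H_\alpha$ is then
\be
\trc\bigl(GH^{(3)}\bigr)+\frac\alpha L\trc\bigl(G^2H^{(2)}\bigr)
-\frac{\alpha^3}{3}\trc(G/L)^3.
\ee
The first term is $-\alpha M/3$, because $G_{xx}=2g_x$. The substitution
(\ref{rule}) sends $\alpha,\alpha^2,\alpha^3$ to $\frac12,0,-\frac14$, so
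\be\label{V3}
\fl\qquad V_3(g)=-\frac M6
-\frac14\Bigl[\sum J(\nabla g)^2\,\Av(G_{xz}G_{yz})
-\frac13\trc(G/L)^3\Bigr].
\ee
By the Cauchy--Schwarz inequality and (\ref{cond}), replacing
$\Av(G_{xz}G_{yz})$ with $g_xg_y$ costs $O(1)$. The identity
$3g_xg_y\nabla g=\nabla(g^3)-(\nabla g)^3$ and (\ref{ids}) give
\be
\fl\qquad 3\sum J(\nabla g)^2g_xg_y=\Av g_z^3-M
=\Pi_{00}^3+3\Pi_{00}\Pi_2-M+O(1).
\ee
To find the trace, split functions into constants and functions of zero mean.
Then $G/L$ has diagonal blocks $\Pi_{00}$ and $\Pi/L$, and its off-diagonal
block is a vector of squared length $\Pi_2$. Since also
$\trc(\Pi/L)^2=\Pi_2$, we get
$\trc(G/L)^3=\Pi_{00}^3+3\Pi_{00}\Pi_2+O(1)$. The bracket in (\ref{V3}) is
therefore $-M/3+O(1)$, and $V_3(g)=-M/12+O(1)$. Up to a bounded multiple of
$p^3$, the polynomial (\ref{EW3}) begins with $-\frac M{24}(p^4-2p^3)$, as
does $-\frac M{24}p^2(p-1)^2$. Since $p(p-1)=q(q-1)$, this proves
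(\ref{third}).

\medskip\noindent{\it Ultrametric model.}
The first condition in (\ref{cond}) was checked above. For $x$ at distance $d$
from $0$ we have $\sigma_x^2\le4L^{-1}\sum_{j\le d}2^jb_j^2=O(2^{d-n})$, and
the second condition follows from (\ref{pairs}). By (\ref{shell}),
$M=25\ell^2\log L+O(1)$. This proves (\ref{main3}) with
$\gamma=\frac{25}{24}\log^22$.

\medskip\noindent{\it Power-law model.}
Label the sites by $-n,\ldots,n$. For $0<|r|\le n$, eq.~(\ref{plbrm}) gives
\be
J_r=\frac{1-(-1)^r\cos(\pi r/L)}{L^2\sin^2(\pi r/L)}
=\frac{1-(-1)^r}{\pi^2r^2}+O(L^{-2}),\label{Jr}\\
\Pi_{0r}=-\log|2\sin(\pi r/L)|+O(1/|r|).\label{Pir}
\ee
The first formula is a differentiated geometric sum. In the second, the
logarithm is the infinite Fourier series and the tail is bounded by summation
by parts. Eq.~(\ref{Pir}) implies the first condition in (\ref{cond}).

Since $g$ is even, it suffices to sum over pairs with $|y|<x$ and double the
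result. The pairs with $y=0$ contribute $O(1)$ to both $M$ and (\ref{cond}),
because $g_x=O(\log2x)$. For $y\ne0$ put $a=\log(x/|y|)$. Then
$x-|y|\le ax$ and $1/|y|\le2a$. Using (\ref{Pir}) and
$J=O((x-|y|)^{-2})$, we find
\be\label{est}
\fl\qquad\nabla g=a+O\Bigl(\frac{ax}{L}+\frac1{|y|}\Bigr)=O(a),\qquad
Ja^2=O\Bigl(\frac{(1+a)^2}{x^2}\Bigr).
\ee
Hence at fixed $x$ the sums of $J(\nabla g)^2$ and $J(\nabla g)^4$ over
$0<|y|<x$ are $O(1/x)$. Together with
$\sigma_x^2=\sum_{k\le n}(1-\cos k\varphi_x)/k^2=O(|x|/L)$, this gives the
second condition in (\ref{cond}). It also shows that the range $x>L/4$
contributes $O(1)$ to $M$.

For $x\le L/4$ we insert (\ref{Jr}) and (\ref{est}). Only odd $x-y$ remain in
the main term, which is a Riemann sum in $\zeta=y/x$ with step $2/x$. The
integrand is monotone on each side of $\zeta=0$, so
\be
\fl\qquad\sum_{0<|y|<x}J_{xy}(g_x-g_y)^4
=\frac1{\pi^2x}\int_{-1}^1\frac{\log^4|\zeta|}{(1-\zeta)^2}\,d\zeta
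+O\Bigl(\frac1L+\frac{\log^4(2x)}{x^2}\Bigr).
\ee
Expanding the denominator, the integral is
$48\sum_{j\ \mathrm{odd}}j^{-4}=\pi^4/2$. Summing over $x$ and doubling gives
$M=\pi^2\log L+O(1)$. This proves (\ref{main3}) with $\gamma=\pi^2/24$.

\section*{Conclusion}

The model dependence in (\ref{Delta}) is carried by two sums over pairs of
sites, $N$ and $M$. The sum $N$ comes from the determinant (\ref{V}), where
its coefficient vanishes for $\beta=2$. The sum $M$ is the quartic term of
$\cosh\nabla u$ evaluated on the Green function. A redefinition
$t\to t+O(t^2)$ cannot change $\gamma$, so (\ref{values}) confirms the
conclusion of \cite{ROF} that the two unitary series are inequivalent.

The exact values $\gamma_{\rm plbrm}\approx0.4112$ and
$\gamma_{\rm ultra}\approx0.5005$ lie slightly above the fitted ranges
$0.407\pm0.004$ and $0.486\pm0.008$ of \cite{ROF}. They refer to the same
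quantity. Indeed, the identity
$(\nabla f)^4=4\nabla f\,\nabla(f^3)-3(\nabla(f^2))^2$ with $f_x=\Pi_{0x}$
gives
\be
-\frac M{24}=-\frac16\Pi_{00}^3
+\frac18\sum_{x,y}U_{xy}\Pi_{0x}^2\Pi_{0y}^2+O(1),
\ee
and these are the first and last terms of the function fitted there.

Like \cite{ROF}, we have taken the $\sigma$-model as the starting point and
worked order by order. We make no claim about the convergence of the series,
or about remainders uniform in $L$.

\end{document}
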